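\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{prob}{Problem}[section]
\newtheorem{exa}{Example}[section]
\newtheorem{defn}{Definition}[section]

\newcommand{\bff}{\boldsymbol{f}}
\newcommand{\bfg}{\boldsymbol{g}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\Ecov}{\mathcal{E}_{\rm cov}}
\newcommand{\Elin}{\mathcal{E}_{\rm lin}}
\newcommand{\Eopt}{\mathcal{E}_{\rm opt}}
\newcommand{\pf}{\noindent{\bf Proof}\quad}
\newcommand{\fin}{\hfill$\Box$}

\begin{document}

\title{Linear optimality and exact recovery for stationary log-concave sequences with finitely many spectral lines}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $\bff$ be a zero-mean stationary sequence in $\R^d$ with log-concave finite-dimensional distributions and finitely many spectral lines, observed either at all times or up to the present. We prove that the covariance filter is optimal among all measurable linear operators on the Hilbert space of records. No continuity or closability is assumed, and the signal can be any square-integrable zero-mean random vector. If the signal is jointly stationary and log-concave with $\bff$, we prove that a nonlinear filter can recover it exactly only when the covariance filter does so too. For a scalar signal of this kind the two mean square errors differ by a factor of at most $C(d\tau)^2$, where $\tau$ is the sum of the squared autocorrelations of the linear error. The proofs use the recently established dimension-free Poincar\'e inequality for log-concave measures.
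\end{abstract}

\section{Introduction}
\label{intro}

The usual way to estimate an unobservable random function $\bfg$ from an observable one $\bff$ is to apply the operator $E_{gf}E_{ff}^{\dag}$ built from their covariances. In infinite dimensions this operator is generally unbounded. Howlett and Torokhti \cite{HT} apply it to truncated observations and compare it with the other operators of the form $TE_{ff}^{\dag}$ with $T$ bounded.

Once unbounded operators are admitted, it is natural to admit every measurable linear operator that can be applied to almost all observations. Whether the covariance filter remains optimal then depends on more than second moments. In Example~\ref{ex1} a linear operator recovers a stationary signal without error although the covariance filter does not. We therefore study the following problem.

\begin{prob}
\label{p1}
Find a natural class of non-Gaussian observations for which
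\begin{enumerate}
\item no measurable linear operator improves on the covariance filter, and
\item the covariances decide whether exact recovery is possible by any method, linear or not. \fin
\end{enumerate}
\end{prob}

We solve both parts for stationary log-concave sequences in $\R^d$ with finitely many spectral lines. In the second part the signal must be jointly stationary and log-concave with the observation. The first part is a case of a conjecture on log-concave measures recorded in \cite{Fu}. We do not settle that conjecture in general.

\subsection{Formulation of the problem.}

All Hilbert spaces are separable, and real unless they are used for spectral analysis. Let $\bff=(f_n)_{n\in\Z}$ be a square-integrable, zero-mean, strictly stationary sequence in $\R^d$, defined on a probability space $\Omega$. The set of observation times is
$$
J=\Z \qquad\mbox{or}\qquad J=\{n\in\Z \mid n\le 0\}.
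$$
The record $\bff_J=(f_n)_{n\in J}$ is a square-integrable random element of the Hilbert space
$$
H=\Bigl\{(x_n)_{n\in J} \Bigm| \textstyle\sum_{n\in J}2^{-|n|}|x_n|^2<\infty\Bigr\}.
$$
Let $M\subseteq L^2(\Omega)$ be the closed span of its coordinates. The quantity to be estimated is a zero-mean vector $g_0\in L^2(\Omega,K)$, where $K$ is a Hilbert space with orthonormal basis $\{y_k\}$. The {\em covariance filter} is the estimate
$$
\widehat g_0=\textstyle\sum_k \bigl(P_M\langle g_0,y_k\rangle\bigr)y_k,
$$
where $P_M$ is the orthogonal projection onto $M$. This is the Wiener--Kolmogorov estimate. It is also the limit of the estimates in \cite{HT}. Indeed, if $x_j$ are orthonormal eigenvectors for the positive eigenvalues $\lambda_j$ of the auto-covariance of $\bff_J$, then the variables $\lambda_j^{-1/2}\langle\bff_J,x_j\rangle$ form an orthonormal basis of $M$. Hence the operators
\begin{equation}
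\label{trunc}
X_m x=\textstyle\sum_{j\le m}\lambda_j^{-1}\langle x,x_j\rangle\,\E[\langle \bff_J,x_j\rangle g_0]
\end{equation}
satisfy $X_m\bff_J\to\widehat g_0$ in mean square.

\begin{defn}
Let $\nu$ be the completed law of $\bff_J$. A measurable linear operator is a $\nu$-measurable linear map $X:D(X)\to K$, where $D(X)\subseteq H$ is a linear subspace with $\nu(D(X))=1$. When $K=\R$ we call it a measurable linear functional. \fin
\end{defn}

Every closed operator whose domain contains almost all records is of this type. We compare the three errors
\begin{align*}
\Ecov&=\E\|\widehat g_0-g_0\|^2,\\
\Elin&=\textstyle\inf_X\E\|X\bff_J-g_0\|^2,\\
\Eopt&=\E\bigl\|\E[g_0\mid\bff_J]-g_0\bigr\|^2,
\end{align*}
where the infimum is over all measurable linear operators. The last quantity is the least error of any filter, linear or nonlinear.

\subsection{An application to input retrieval.}

Suppose that a time-invariant linear system is driven by independent stationary white inputs and noises, each an i.i.d.\ sequence with a log-concave density. Uniform, Laplace, exponential and Gaussian densities are all allowed. If the impulse responses are square-summable, then inputs and outputs together form a stationary log-concave sequence without spectral lines. Our results show that an input can be retrieved from finitely many output channels only if it can be retrieved by the covariance filter.

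For instance, let $f_n=\sum_{j\ge0}a_j\omega_{n-j}$, where the $\omega_n$ are i.i.d.\ and non-degenerate, with zero mean and a log-concave density. By Beurling's theorem and Theorem~\ref{exact} below, $\omega_0$ is a function of $(f_n)_{n\le0}$ if and only if $\sum a_jz^j$ is an outer function. Some restriction on the input law is needed, because a single value of $\omega_n+2\omega_{n-1}$ reveals $\omega_n$ when the inputs are $\pm1$.

\section{The main results}
\label{mr}

A family of random variables is {\em log-concave} if every finite subfamily has a log-concave law. For vector-valued sequences this refers to the family of all coordinates. A {\em spectral line} of $\bff$ is an atom of the spectral measure of one of its $d$ components. Each theorem holds for both choices of $J$.

\begin{thm}
\label{linear}
Let $\bff$ be a zero-mean stationary log-concave sequence in $\R^d$ with finitely many spectral lines. Then every measurable linear functional $\ell$ is square-integrable and satisfies
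\begin{equation}
\label{inM}
\ell(\bff_J)-\E[\ell(\bff_J)]\in M.
\end{equation}
For every zero-mean $g_0\in L^2(\Omega,K)$ and every measurable linear operator $X$,
\begin{equation}
\label{pyth}
\E\|X\bff_J-g_0\|^2=\Ecov+\E\|X\bff_J-\widehat g_0\|^2 .
\end{equation}
Moreover $\Elin=\Ecov$ and the infimum is attained. \fin
\end{thm}

Theorem~\ref{linear} places no other condition on the law of $g_0$ or on its dependence on $\bff$. We derive it from a theorem about nonlinear filters.

\begin{thm}
\label{exact}
Let $(f_n,g_n)_{n\in\Z}$ be a square-integrable, zero-mean, stationary log-concave sequence in $\R^d\times K$, and suppose that $\bff$ has finitely many spectral lines. Then $\Eopt=0$ if and only if $\Ecov=0$. \fin
\end{thm}

There is a quantitative version which needs no assumption on the spectral lines of $\bff$.

\begin{thm}
\label{quant}
Let $(f_n,g_n)_{n\in\Z}$ be a zero-mean stationary log-concave sequence in $\R^d\times\R$ with $\Ecov>0$. Let $e_n$ be the shift by $n$ of the error $e_0=g_0-\widehat g_0$, and suppose that
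$$
\tau=\sum_{n\ge0}\left(\frac{\E[e_0e_n]}{\E[e_0^2]}\right)^2<\infty .
$$
Then, for a universal constant $C$,
$$
\Eopt\le\Ecov\le C\,(d\tau)^2\,\Eopt .
$$
\fin
\end{thm}

Prediction and fixed-lag smoothing are included, since we may replace $g_n$ by $g_{n+q}$ for any integer $q$.

\section{Structure of the paper}

Section~\ref{pw} describes earlier work and Section~\ref{pre} lists the facts that we use. In Section~\ref{ent} we bound the increase in entropy caused by a small perturbation of a log-concave vector. In Section~\ref{low} we show that an accurate nonlinear filter would decode a message hidden in such a perturbation. This gives a lower bound for its error. The argument does not reach errors with singular spectrum, and these are treated in Section~\ref{spec}. The main results are proved in Section~\ref{sol}, and the examples in Section~\ref{ex} test the hypotheses.

\section{Previous work}
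\label{pw}

The covariance filter with an unbounded generalized inverse was studied by Howlett and Torokhti \cite{HT} and by Klebanov, Sprungk and Sullivan \cite{KSS}. For a centred Gaussian measure every measurable linear functional is an almost sure limit of continuous ones \cite{Bo}, and Mandelbaum \cite{Ma} used measurable linear operators to describe Gaussian conditional means. For general measures the approximation fails \cite{Sk}. Fufaev \cite{Fu} records the conjecture that it holds for all log-concave measures and treats products of finite-dimensional ones. For the stationary laws in Theorem~\ref{linear}, formula (\ref{inM}) proves the conjecture up to an additive constant. The constant vanishes if the law is symmetric.

Entropy gives classical lower bounds for one-step prediction. Kanter \cite{Ka} used it for moving averages of independent variables, and Bobkov and Madiman \cite{BM} estimated the entropy rate of log-concave processes. For a hidden signal there can be no bound by a universal factor alone. With bounded noise and oversampling, nonlinear reconstruction can reduce the error to the order of the square of the linear error \cite{RG}. Theorem~\ref{quant} limits gains of this kind, including those of causal filters.

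Our one deep ingredient is the solution of the Kannan--Lov\'asz--Simonovits conjecture in the recent preprints of Bizeul, Klartag and Lehec \cite{BKL} and Song and Zhang \cite{SZ}. Two of our lemmas are known, and we include short proofs. Lemma~\ref{cum} is the cumulant bound of \cite{BKL}. Lemma~\ref{geo} is a form of a result of Brazitikos \cite[Theorem 5.1]{Br}, who showed that a geometric average of independent copies has bounded Fisher information matrix. Our proof uses the Stein kernel of Courtade, Fathi and Pananjady \cite{CFP}. The principle that a thin spectrum can force a process to be Gaussian goes back to Foia\c{s} and Str\u{a}til\u{a} \cite{FS}. The weak limits of characters in Lemma~\ref{three} are a standard tool of harmonic analysis \cite{GM}.

\section{Preliminaries}
\label{pre}

\subsection{Log-concave measures.}

A probability measure $\nu$ is log-concave if
\begin{equation}
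\label{lc}
\nu(tA+(1-t)B)\ge\nu(A)^t\nu(B)^{1-t}
\end{equation}
for all compact sets $A,B$ and $0<t<1$. We use the following facts \cite{Bor}. Log-concavity is preserved by affine maps, products and weak limits. A Borel probability measure on a Hilbert space is log-concave if its finite-dimensional marginals are. A log-concave law on $\R^m$ with invertible covariance has a density $e^{-V}$, where $V$ is convex, lower semicontinuous and bounded below. Its Laplace transform is finite near the origin, and every moment of a linear functional is controlled by the second moment.

A random vector is {\em isotropic} if it has zero mean and identity covariance.

\begin{thm}[{\cite[Theorem 1.1]{BKL}}]
\label{kls}
There is a universal constant $C_0\ge2$ such that
$$
{\rm Var}\,\varphi(Y)\le C_0\,\E|\nabla\varphi(Y)|^2
$$
for every isotropic log-concave vector $Y$ in any $\R^m$ and every locally Lipschitz $\varphi$ with $\E[\varphi(Y)^2]<\infty$. \fin
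\end{thm}

The next lemma allows us to treat a measurable linear functional as an additional coordinate.

\begin{lem}
\label{mlf}
Let $\nu$ be a log-concave measure on a Hilbert space and let $\ell_1,\ldots,\ell_r$ be measurable linear functionals for $\nu$. Then $\Lambda=(\ell_1,\ldots,\ell_r)$ has a log-concave law. \fin
\end{lem}

\pf Restrict $\Lambda$ to the intersection of the domains. Let $A,B\subseteq\R^r$ be compact, and take compact sets $A'\subseteq\Lambda^{-1}(A)$ and $B'\subseteq\Lambda^{-1}(B)$. By linearity $tA'+(1-t)B'\subseteq\Lambda^{-1}(tA+(1-t)B)$. Apply (\ref{lc}) to $A',B'$ and use the inner regularity of $\nu$. \fin

\subsection{The shift and its spectral subspaces.}
\label{shift}

Let $(f_n,g_n)$ be a square-integrable, zero-mean, stationary log-concave sequence in $\R^d\times K$. Let $L\subseteq L^2(\Omega)$ be the closed span of all its coordinates. Then $L$ is a log-concave family. The time shift defines an orthogonal operator $U$ on $L$ which preserves all joint laws. For either choice of $J$,
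\begin{equation}
\label{inv}
U^{-1}M\subseteq M \qquad\mbox{and}\qquad UM^{\perp}\subseteq M^{\perp},
\end{equation}
where the complement is taken in $L$. For $u\in L$ we write
$$
v(u)=\E\bigl[(u-\E[u\mid\bff_J])^2\bigr].
$$
This notation remains in force in Sections~\ref{low} and~\ref{spec}.

The spectral measure $\sigma_u$ on $\T=\R/2\pi\Z$ is defined by $\langle U^nu,u\rangle=\int e^{in\lambda}\sigma_u(d\lambda)$. There is an orthogonal decomposition
$$
L=L_p\oplus L_s\oplus L_a
$$
into the subspaces on which $\sigma_u$ is purely atomic, continuous singular and absolutely continuous. Write $u=u_p+u_s+u_a$ accordingly.

By the theorem of Kolmogorov and Krein \cite[Chapter 4]{Ho}, the closed span of $\{e^{-in\lambda}\}_{n\ge0}$ in $L^2(\sigma_u)$ contains every function that vanishes outside a Lebesgue null set. Hence (\ref{inv}) shows that $u_p,u_s\in M$ whenever $u\in M$. Therefore
\begin{equation}
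\label{Msplit}
M=M_p\oplus M_s\oplus M_a,
\end{equation}
where the summands are the intersections of $M$ with $L_p$, $L_s$ and $L_a$.

\section{The entropy of a perturbed log-concave vector}
\label{ent}

In this section $Y$ is an isotropic log-concave vector in $\R^m$, the vectors $Y_1,Y_2,\ldots$ are independent copies of it, and $h$ is differential entropy. Put
$$
s=1/C_0,\qquad q=(1-s)^{1/3},\qquad a_j=(1-q)q^{j-1},\qquad W=\textstyle\sum_{j\ge1}a_jY_j .
$$
Note that $\sum a_j=1$.

\begin{lem}
\label{geo}
For each $\theta\in\R^m$ there is a function $R_\theta$ of $(Y_j)_{j\ge1}$ such that $\E[R_\theta^2]\le27C_0|\theta|^2$ and
$$
\E\langle\theta,\nabla\varphi(W)\rangle=\E[R_\theta\,\varphi(W)]
$$
for all smooth compactly supported $\varphi$. \fin
\end{lem}

\pf For smooth Lipschitz $\psi$, Theorem~\ref{kls} gives
$$
|\E[\langle\theta,Y\rangle\psi(Y)]|^2\le C_0|\theta|^2\,\E|\nabla\psi(Y)|^2.
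$$
The Riesz representation theorem, applied in the closure of the space of gradients, gives a matrix function $T$ with
\begin{equation}
\label{stein}
\E[\langle\theta,Y\rangle\psi(Y)]=\E\langle T(Y)\theta,\nabla\psi(Y)\rangle,
\qquad \E|T(Y)\theta|^2\le C_0|\theta|^2 .
\end{equation}
Taking $\psi$ linear shows that $\E[T(Y)]$ is the identity.

Define $w_0=\theta$ and $w_j=w_{j-1}-sT(Y_j)w_{j-1}$. Since $w_{j-1}$ is independent of $Y_j$,
$$
\E|w_j|^2\le(1-2s+C_0s^2)\,\E|w_{j-1}|^2=q^3\,\E|w_{j-1}|^2 .
$$
Thus $\theta=s\sum_{j\ge1}T(Y_j)w_{j-1}$ in mean square. Apply (\ref{stein}) in the variable $Y_j$ with the other copies held fixed. This gives
$$
\E\langle T(Y_j)w_{j-1},\nabla\varphi(W)\rangle=a_j^{-1}\E[\langle w_{j-1},Y_j\rangle\varphi(W)].
$$
We can therefore take $R_\theta=\sum_j (s/a_j)\langle w_{j-1},Y_j\rangle$. The terms are orthogonal, and $s=1-q^3\le3(1-q)$. Hence
$$
\E[R_\theta^2]\le\sum_{j\ge1}\frac{s^2q^{3(j-1)}}{a_j^2}|\theta|^2=\frac{s^2|\theta|^2}{(1-q)^3}\le\frac{27|\theta|^2}{s}.
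$$
\fin

\begin{lem}
\label{entropy}
Let $Z$ be a zero-mean Gaussian vector in $\R^m$, independent of $Y$. Then for every $\epsilon>0$,
$$
h(Y+Z)-h(Y)\le\epsilon m+14C_0\,\epsilon^{-2}\,\E|Z|^2 .
$$
\fin
\end{lem}

\pf Adding an independent vector cannot decrease entropy. By adding a small Gaussian vector we may therefore assume that $Z$ is non-degenerate. Take $W$ independent of $(Y,Z)$ and put $Y'=Y+\epsilon W$.

Let $e^{-V}$ be the density of $Y$. The vector $Y'/(1+\epsilon)$ is a countable convex combination of copies of $Y$. The inequalities of Gibbs and Jensen give
$$
h\bigl(Y'/(1+\epsilon)\bigr)\le\E\,V\bigl(Y'/(1+\epsilon)\bigr)\le\E\,V(Y)=h(Y).
$$
Hence $h(Y')\le h(Y)+\epsilon m$.

By Lemma~\ref{geo}, for $t>0$ the score of $Y'+\sqrt tZ$ in the direction $\theta$ is, up to sign, a conditional expectation of $R_\theta/\epsilon$. Its Fisher information matrix therefore has norm at most $27C_0/\epsilon^2$. By de Bruijn's identity,
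$$
\frac{d}{dt}\,h(Y'+\sqrt tZ)\le\frac{27C_0}{2\epsilon^2}\,\E|Z|^2 .
$$
Entropy is upper semicontinuous under mean square convergence, so we may integrate from $0$ to $1$. The lemma follows because $h(Y+Z)\le h(Y'+Z)$. \fin

\section{A lower bound for the error of a nonlinear filter}
\label{low}

We now perturb the process at a sparse set of times, with independent Gaussian amplitudes. The perturbation made at time $n$ changes the signal but leaves the observations available at that time unchanged. A filter can detect it by comparing the signal with its estimate. After subtracting the perturbation, we can repeat the comparison at the next time. Lemma~\ref{entropy} limits the information that can be extracted in this way.

\begin{lem}
\label{key}
Let $e\in L$ and $u\in M^{\perp}$. Put $c_l=\langle e,U^lu\rangle$, and suppose that $c_0=1$ and $\tau=\sum_{l\ge0}c_l^2<\infty$. Then
$$
v(e)\,\|u\|^2\ge\frac{1}{10^5\,C_0\,(d\tau)^2}.
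$$
\fin
\end{lem}

\pf Fix $\delta>0$ with $\delta^2>v(e)$. By martingale convergence there are an integer $k$ and a Borel function $\varphi_0$ of the observations $f_j$ with $j\in J$ and $|j|\le k$ such that $\E(e-\varphi_0)^2\le\delta^2$. Let $\varphi_n$ be its shift by $n$ and put $e_n=U^ne$.

Let $F\subseteq L$ be the span of $e_1,\ldots,e_N$ and the coordinates of $f_{1-k},\ldots,f_{N+k}$. Its dimension satisfies $m\le2d(N+k)$. An orthonormal basis of $F$ forms an isotropic log-concave vector $Y$ in $\R^m$. We use this basis to identify $F$ with $\R^m$, so that each random variable $w\in F$ equals the Euclidean product $w\cdot Y$. Let $u_l$ be the orthogonal projection of $U^lu$ onto $F$.

Fix $A\subseteq\{1,\ldots,N\}$. Let $\xi=(\xi_l)_{l\in A}$ be independent standard Gaussian variables, independent of $Y$, and define
$$
Z=\delta\textstyle\sum_{l\in A}\xi_lu_l .
$$
Write $I$ for mutual information. By the chain rule and the independence of the $\xi_l$,
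\begin{equation}
\label{chain}
h(Y+Z)-h(Y)=I(\xi\,;Y+Z)=\sum_{n\in A}I\bigl(\xi_n\,;\,Y+Z,(\xi_l)_{l<n}\bigr).
\end{equation}

Let $n\in A$. From $Y+Z$ and $(\xi_l)_{l<n}$ we can compute
$$
Y^{(n)}=Y+\delta\textstyle\sum_{l\in A,\,l\ge n}\xi_lu_l .
$$
For $l\ge n$ the vector $U^lu$ is orthogonal to $U^nM$, by (\ref{inv}). Hence $w\cdot Y^{(n)}=w\cdot Y$ for every $w\in F\cap U^nM$. All arguments of $\varphi_n$ lie in this subspace, so we can also compute $\varphi_n$. We can therefore compute
$$
\frac{e_n\cdot Y^{(n)}-\varphi_n}{\delta}
=\xi_n+\sum_{l\in A,\,l>n}c_{l-n}\xi_l+\frac{e_n-\varphi_n}{\delta}.
$$
The right side is $\xi_n$ plus an independent variable whose second moment is at most $1+b_n$, where
$$
b_n=\textstyle\sum_{l\in A,\,l>n}c_{l-n}^2 .
$$
Dividing it by $2+b_n$ gives an estimate of $\xi_n$ with mean square error at most $(1+b_n)/(2+b_n)$. Since Gaussian variables maximize entropy for a given second moment, the corresponding term in (\ref{chain}) is at least
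$$
\frac12\log\frac{2+b_n}{1+b_n}\ge\frac{1}{2(2+b_n)} .
$$
Lemma~\ref{entropy} now shows that, for every $A$ and every $\epsilon>0$,
\begin{equation}
\label{eachA}
\sum_{n\in A}\frac1{2(2+b_n)}\le2\epsilon d(N+k)+14C_0\,\epsilon^{-2}\delta^2\|u\|^2|A| .
\end{equation}

Choose $A$ at random, including each index independently with probability $p=1/\tau\le1$. Then $b_n$ is independent of the event $\{n\in A\}$ and has mean at most $1$. By Jensen's inequality the left side of (\ref{eachA}) has mean at least $pN/6$. Divide by $N$ and let $N\to\infty$ to obtain
$$
p/6\le2\epsilon d+14C_0\,\epsilon^{-2}\delta^2\|u\|^2p .
$$
The choice $\epsilon=p/(24d)$ gives $\delta^2\|u\|^2\ge p^2/(96768\,C_0d^2)$. Finally let $\delta^2$ decrease to $v(e)$. \fin

\medskip
The freedom to choose $u$ lets us treat every absolutely continuous error, even when its correlations are not square-summable.

\begin{lem}
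\label{ac}
If $e\in L_a\cap M^{\perp}$ and $e\ne0$ then $v(e)>0$. \fin
\end{lem}

\pf Write $\sigma_e(d\lambda)=S(\lambda)\,d\lambda$. For $R>0$ let $\phi_R$ be the outer function with $\phi_R(0)>0$ and boundary modulus $\min\{1,R/S\}$. It exists because $\log^+S$ is integrable, and its Taylor coefficients are real because $S$ is even. The vector $u=\phi_R(U)e$ lies in the closed span of $\{U^ne\}_{n\ge0}$, and so $u\in M^\perp$. The numbers
$$
\langle e,U^lu\rangle=\textstyle\int e^{il\lambda}\phi_R(e^{i\lambda})S(\lambda)\,d\lambda
$$
are square-summable because $|\phi_R|S\le R$.

As $R\to\infty$ we have $\phi_R(0)\to1$. Since $|\phi_R|\le1$, the boundary values converge to $1$ in measure. Hence $\langle e,u\rangle\to\|e\|^2>0$. For large $R$ we can apply Lemma~\ref{key} to $u/\langle e,u\rangle$. \fin

\section{The singular part of the spectrum}
\label{spec}

In this section we show that $L_p$, $L_s$ and $L_a$ are independent and that $L_s$ is Gaussian.

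\subsection{Three frequencies with zero sum.}

\begin{lem}
\label{three}
Let $\sigma$ be a finite continuous measure on $\T$, and let $\rho$ be a finite positive measure on $\{(x,y,z)\in\T^3\mid x+y+z=0\}$. Suppose that all three two-dimensional marginals of $\rho$ are absolutely continuous with respect to $\sigma\otimes\sigma$. Then its one-dimensional marginals are absolutely continuous with respect to Lebesgue measure. \fin
\end{lem}

\pf Suppose that some marginal charges a Lebesgue null set $N$. Restrict $\rho$ to the triples with at least one coordinate in $N$ and average over the permutations of the coordinates. Now every non-zero symmetric restriction of $\rho$ has a marginal that charges $N$. We obtain a contradiction by finding one whose marginal is absolutely continuous.

\smallskip
{\em Step 1. Reduction to a bounded density.}
Let $\beta$ be the symmetric density of the two-dimensional marginal with respect to $\sigma\otimes\sigma$. Restrict $\rho$ to the set where $\beta(x,y)$, $\beta(y,z)$ and $\beta(z,x)$ are at most $R$. For large $R$ the result $\rho_0$ is non-zero, and its two-dimensional marginal is at most $R\,\sigma\otimes\sigma$.

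Fix $\eta>0$. Given $\rho_j$ with marginal $w_j\sigma$, put $B_j=\{0<w_j<\eta\}$ and obtain $\rho_{j+1}$ by deleting the triples with a coordinate in $B_j$. The sets $B_j$ are disjoint up to $\sigma$-null sets, so the total mass deleted is at most $3\eta\,\sigma(\T)$. For small $\eta$ the decreasing limit is non-zero. Its marginal density is at least $\eta$ wherever it is positive. After normalization we may therefore assume that $\rho$ is a symmetric probability measure with continuous marginal $\alpha$ and two-dimensional marginal $k\cdot(\alpha\otimes\alpha)$, where $k$ is bounded.

Call a set $E$ invariant if $1_E(x)=1_E(y)$ for $\rho$-almost all triples. These sets form a $\sigma$-field. Their indicators are fixed by the compact operator on $L^2(\alpha)$ with kernel $k$, so the $\sigma$-field is finite modulo null sets. Restrict $\rho$ to $E^3$ for one of its atoms $E$ and normalize. The density $k$ remains bounded, and every invariant set now has measure $0$ or $1$.

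\smallskip
{\em Step 2. The Fourier coefficients of $\alpha$ tend to zero.}
Put $\chi_n(x)=e^{inx}$ and $\widehat\alpha(n)=\int\chi_n\,d\alpha$. Let $\Gamma$ be the weak closure of $\{\chi_n\}_{n\in\Z}$ in $L^2(\alpha)$. It is compact and metrizable, and its elements have modulus at most $1$. It is closed under conjugation, and under multiplication because multiplication is separately weakly continuous.

Suppose that $\chi_{n_j}\to a$ weakly. Then $\chi_{n_j}\otimes\chi_{n_j}\to a\otimes a$ weakly in $L^2(\alpha\otimes\alpha)$. Since $k$ is bounded, we can pass to the weak limit in $L^2(\rho)$ in the identity $\chi_n(x)\chi_n(y)=\overline{\chi_n(z)}$. Thus
$$
a(x)a(y)=\overline{a(z)}\qquad\mbox{$\rho$-almost everywhere,}
$$
and the same is true after any permutation of $x,y,z$. Each of the three moduli is therefore at most each of the other two. Hence they are equal, and their common value equals its own square. It follows that $|a|$ is the indicator of an invariant set. So either $a=0$ or $|a|=1$.

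Consequently $G=\Gamma\setminus\{0\}$ is a group. The weak and norm topologies agree on $G$, so it is a topological group. It is locally compact because it is open in $\Gamma$, and the cyclic subgroup $\{\chi_n\}$ is dense. A locally compact abelian group with a dense cyclic subgroup is compact or discrete \cite[Theorem 2.3.2]{Ru}.

If $G$ were compact then $\widehat\alpha$ would be a non-zero almost periodic sequence, and $|\widehat\alpha|^2$ would have positive mean. This contradicts Wiener's lemma, because $\alpha$ is continuous. Hence $G$ is discrete. The $\chi_n$ are distinct in $L^2(\alpha)$, so their only weak limit point as $|n|\to\infty$ is $0$. In particular $\widehat\alpha(n)\to0$.

\smallskip
{\em Step 3. The Fourier coefficients are square-summable.}
For $1/2\le r<1$ define $\|c\|_r^2=\sum_n r^{|n|}|c(n)|^2$. For $b\in L^2(\alpha\otimes\alpha)$ define
$$
\widetilde b(n)=\textstyle\iint e^{in(x+y)}b(x,y)\,\alpha(dx)\alpha(dy).
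$$
Then $\widetilde k(n)=\widehat\alpha(-n)$. Let $P_r(t)=\sum_n r^{|n|}e^{int}\ge0$ be the Poisson kernel. The inequality $2|bb'|\le|b|^2+|b'|^2$ gives
\begin{align*}
\|\widetilde b\|_r^2&=\int P_r(x+y-x'-y')\,b(x,y)\,\overline{b(x',y')}\;d\alpha^{\otimes4}\\
&\le\|b\|^2\sup_t\iint P_r(t-x-y)\,\alpha(dx)\alpha(dy)\ \le\ \|b\|^2\,\|\widehat\alpha\|_r^2 .
\end{align*}

Write $k=p+b$, where $p$ is a trigonometric polynomial and $\|b\|\le1/2$. The sequence $\widetilde p$ is a finite linear combination of sequences $\widehat\alpha(n+j)\widehat\alpha(n+l)$. In each of them the second factor tends to zero, and $\|\widehat\alpha(\cdot+j)\|_r\le2^{|j|/2}\|\widehat\alpha\|_r$. Treating finitely many values of $n$ separately, we find that
$$
\|\widetilde p\|_r\le\tfrac14\|\widehat\alpha\|_r+C'
$$
with $C'$ independent of $r$. Hence $\|\widehat\alpha\|_r=\|\widetilde k\|_r\le\frac34\|\widehat\alpha\|_r+C'$, and so $\|\widehat\alpha\|_r\le4C'$. Letting $r\to1$ shows that $\widehat\alpha$ is square-summable. Thus $\alpha$ is absolutely continuous, although $\alpha(N)>0$. \fin

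\subsection{The cumulants.}

Let $\kappa(u_0,\ldots,u_r)$ denote the joint cumulant. It is a continuous symmetric multilinear form on $L$, invariant under $U$.

\begin{lem}
\label{cum}
For $r\ge1$ and $u_0\in L$ there is a vector $B$ in the Hilbert tensor product $L^{\otimes r}$ such that
$$
\kappa(u_0,u_1,\ldots,u_r)=\langle B,u_1\otimes\cdots\otimes u_r\rangle
$$
for all $u_1,\ldots,u_r\in L$. \fin
\end{lem}

\pf Let $Y=(w_1,\ldots,w_m)$ be orthonormal in $L$ and put $B_{j_1\cdots j_r}=\kappa(u_0,w_{j_1},\ldots,w_{j_r})$. It suffices to bound the Hilbert--Schmidt norm $|B|$ independently of $m$. Define the polynomial
$$
Q(y)=\sum B_{j_1\cdots j_r}\,\partial_{t_{j_1}}\!\cdots\partial_{t_{j_r}}\frac{e^{t\cdot y}}{\E\,e^{t\cdot Y}}\bigg|_{t=0}.
$$
Then $\E[\nabla^iQ(Y)]=0$ for $0\le i<r$, and $\nabla^rQ=r!\,B$. Applying Theorem~\ref{kls} a total of $r$ times gives $\E[Q(Y)^2]\le C_0^r(r!)^2|B|^2$. By the definition of cumulants, $\E[u_0Q(Y)]=|B|^2$. Hence $|B|\le C_0^{r/2}\,r!\,\|u_0\|$. \fin

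\begin{thm}
\label{split}
For a zero-mean stationary log-concave sequence, the families $L_p$, $L_s$ and $L_a$ are independent, and $L_s$ is Gaussian. \fin
\end{thm}

\pf Let $r\ge2$. Take $u_0,\ldots,u_r$, each in one of the three subspaces, with spectral measures $\sigma_0,\ldots,\sigma_r$. Identify the complex cyclic subspace of $u_j$ with $L^2(\sigma_j)$. By Lemma~\ref{cum} there is a function $b\in L^2(\sigma_1\otimes\cdots\otimes\sigma_r)$ with
$$
\kappa(u_0,U^{n_1}u_1,\ldots,U^{n_r}u_r)=\int e^{i(n_1\lambda_1+\cdots+n_r\lambda_r)}\,b\;d\sigma_1\cdots d\sigma_r .
$$
By shift invariance, $\kappa(U^{n_0}u_0,\ldots,U^{n_r}u_r)$ is therefore the Fourier transform of a complex measure $\rho$ on the subgroup $\lambda_0+\cdots+\lambda_r=0$ of $\T^{r+1}$.

Any index can play the part of $0$, and the Fourier transform determines $\rho$. The projection that omits $\lambda_i$ is injective on the subgroup. Hence
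\begin{equation}
\label{omit}
\mbox{the image of $|\rho|$ obtained by omitting $\lambda_i$ is}\ \ll\ \textstyle\bigotimes_{j\ne i}\sigma_j
\end{equation}
for every $i$. In particular the $j$-th marginal of $|\rho|$ is absolutely continuous with respect to $\sigma_j$.

Suppose first that some $u_i$ lies in $L_p$ and some other $u_j$ lies in $L_s$ or $L_a$. Then $|\rho|$ is carried by a set on which $\sum_{l\ne i}\lambda_l=-\lambda_i$ takes only countably many values. Since $\sigma_j$ is continuous, this set is null for the product measure in (\ref{omit}). Thus $\rho=0$.

Suppose next that all the $\sigma_j$ are continuous and that $u_0\in L_s$. By (\ref{omit}), the image of $|\rho|$ under the map
$$
(\lambda_0,\ldots,\lambda_r)\mapsto(\lambda_0,\ \lambda_1,\ \lambda_2+\cdots+\lambda_r)
$$
satisfies the hypothesis of Lemma~\ref{three} with $\sigma=\sigma_0+\sigma_1+\sigma_2*\cdots*\sigma_r$. Its first marginal is therefore absolutely continuous. That marginal is also carried by a Lebesgue null set, because $\sigma_0$ is singular. Again $\rho=0$.

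The three subspaces are orthogonal, so mixed cumulants of order two also vanish. Thus every cumulant that mixes the subspaces is zero, and so is every cumulant of order at least three on $L_s$. The theorem follows because the joint Laplace transforms are finite near the origin. \fin

\section{Solution of the estimation problem}
\label{sol}

\noindent{\bf Proof of Theorem~\ref{quant}}\quad
The error $e=g_0-\widehat g_0$ lies in $M^\perp$ and satisfies $\|e\|^2=\Ecov$ and $v(e)=\Eopt$. The first inequality is clear. For the second, apply Lemma~\ref{key} with $u=e/\|e\|^2$. We obtain the result with $C=10^5C_0$. \fin

\medskip
\noindent{\bf Proof of Theorem~\ref{exact}}\quad
If $\Ecov=0$ then $\Eopt=0$. Suppose conversely that $\Eopt=0$. Fix $y\in K$ and put $e=\langle g_0-\widehat g_0,y\rangle$. Then $e\in M^\perp$ and $v(e)=0$. We must show that $e=0$.

By (\ref{Msplit}) each of $e_p$, $e_s$ and $e_a$ lies in $M^\perp$. Up to null sets, the record generates the same $\sigma$-field as $M_p$, $M_s$ and $M_a$ together. By the independence in Theorem~\ref{split}, conditioning a component of $e$ on the record is the same as conditioning it on the corresponding component of $M$, and the three residuals are independent. The Gaussian variable $e_s$ is orthogonal to $M_s$ and hence independent of it. Therefore
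$$
0=v(e)=v(e_p)+\|e_s\|^2+v(e_a).
$$
Thus $e_s=0$, and $e_a=0$ by Lemma~\ref{ac}.

Since $\bff$ has $d$ components and finitely many spectral lines, $M_p$ is finite-dimensional. If $e_p\ne0$, then $e_p$ and an orthonormal basis of $M_p$ form a log-concave vector with invertible covariance. This vector has a density, so it cannot be carried by the graph of a Borel function. That contradicts $v(e_p)=0$. Hence $e=0$. \fin

\medskip
\noindent{\bf Proof of Theorem~\ref{linear}}\quad
Let $\ell$ be a measurable linear functional. On the Hilbert space of two-sided records define
$$
\ell_n(x)=\ell\bigl((x_{j+n})_{j\in J}\bigr),\qquad n\in\Z .
$$
By stationarity each $\ell_n$ is a measurable linear functional for the log-concave law of $\bff$. The coordinates are also such functionals. Lemma~\ref{mlf} shows that the stationary sequence $(f_n,\ell_n(\bff))$ is log-concave, and in particular square-integrable.

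Put $g'_n=\ell_n(\bff)-\E[\ell(\bff_J)]$. The variable $g'_0$ is almost surely a function of $\bff_J$, so its optimal error is zero. Theorem~\ref{exact} shows that $g'_0\in M$. This proves (\ref{inM}).

Now let $X$ be a measurable linear operator. If $\E\|X\bff_J\|^2=\infty$ then both sides of (\ref{pyth}) are infinite. Otherwise (\ref{inM}) shows that each coordinate of $X\bff_J-\widehat g_0$ is a constant plus an element of $M$. Each coordinate of $g_0-\widehat g_0$ is orthogonal to both the constants and $M$. This proves (\ref{pyth}).

Finally choose a subsequence of the operators (\ref{trunc}) for which $X_{m_j}\bff_J\to\widehat g_0$ almost surely. The set of $x\in H$ for which $X_{m_j}x$ converges is a Borel linear subspace of full measure. The limit is a measurable linear operator with error $\Ecov$. \fin

\section{Some hypothetical examples}
\label{ex}

The first example shows that Theorems~\ref{linear} and~\ref{exact} both fail without log-concavity, even when the spectral density is bounded above and below.

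\begin{exa}
\label{ex1}
\rm Let the $g_n$ be independent uniform signs. Let $(\zeta_n)$ be an independent zero-mean stationary Gaussian sequence whose spectral density is the indicator of $[-1,1]$. Put $f_n=g_n+\zeta_n$ and $J=\Z$. The two spectra overlap, so $\Ecov>0$.

Let $D_1$ be the space of finitely valued sequences that have mean zero along every arithmetic progression. Let $D_2$ be the space of polynomially bounded sequences whose Fourier transform is supported in $[-1,1]$. These are Borel linear subspaces of $H$, and they contain $(g_n)$ and $(\zeta_n)$ respectively with probability one.

By the theorem of Szeg\H{o} and Helson, a finitely valued sequence whose spectrum omits an arc is periodic \cite{He}. Hence $D_1\cap D_2=\{0\}$. By the Lusin--Souslin theorem, $D_1+D_2$ is a Borel subspace and
$$
X(x+x')=x_0,\qquad x\in D_1,\ x'\in D_2,
$$
defines a Borel linear functional on it. We have $X\bff=g_0$ almost surely. Thus $\Elin=0<\Ecov$. \fin
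\end{exa}

The second example shows that Theorem~\ref{exact} needs both of its finiteness assumptions.

\begin{exa}
\label{ex2}
\rm Let $\gamma$ have density proportional to $e^{-2t^2}$ on $[0,1]$. Given $\gamma$, let $z_1,z_2,\ldots$ be independent, with $z_j$ uniform on the disc $\{z\in{\mathbb C}\mid|z|\le1+\gamma/j\}$. The joint density of $(\gamma,z_1,\ldots,z_k)$ has convex support. On the support its logarithm is, up to a constant,
$$
-2t^2-2\textstyle\sum_{j\le k}\log(1+t/j).
$$
The second derivative is at most $-4+\pi^2/3<0$, so the family is log-concave. Each $z_j$ is uncorrelated with $\gamma$. However $\sum1/j=\infty$, and the Borel--Cantelli lemma gives
$$
\gamma=\limsup_{j\to\infty}\,j(|z_j|-1)\qquad\mbox{almost surely.}
$$

Choose distinct $\lambda_j\in(0,\pi)$ and put
$$
f_n=\textstyle\sum_j2^{-j}\,{\rm Re}(e^{in\lambda_j}z_j),\qquad g_n=\gamma-\E[\gamma].
$$
This sequence is stationary and log-concave, with $d=1$ and infinitely many spectral lines. Each $z_j$ can be found by averaging $e^{-in\lambda_j}f_n$ over the past. Hence $\Eopt=0$ although $\widehat g_0=0$.

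Alternatively, take an independent copy of $\bigl((2^{-j}z_j)_{j\ge1},\,\gamma-\E[\gamma]\bigr)$ at each time. The same conclusion then holds for an observation that has no spectral lines but takes values in an infinite-dimensional space. \fin
\end{exa}

The last example concerns the factor in Theorem~\ref{quant}.

\begin{exa}
\label{ex3}
\rm Let $f_n=(g_n+\omega_{n,i})_{i\le d}$, where all the $g_n$ and $\omega_{n,i}$ are independent and uniform on $[-1,1]$. Then $\tau=1$ and $\Ecov=1/[3(d+1)]$. The average of the largest and smallest coordinates of $f_0$ estimates $g_0$ with mean square error $2/[(d+1)(d+2)]$. Hence $\Ecov/\Eopt\ge(d+2)/6$, and the exponent of $d$ cannot be reduced below one. \fin
\end{exa}

\section{Conclusions and future research}

For a stationary log-concave sequence in $\R^d$ with finitely many spectral lines, the covariance filter is optimal among all measurable linear operators. For signals that are jointly stationary and log-concave with the observation, it also decides whether exact recovery is possible.

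Two questions remain. The functional that recovers the signal in Example~\ref{ex2} is nonlinear, so the example does not show that Theorem~\ref{linear} needs its finiteness assumptions. We do not know whether that theorem holds for every log-concave measure on a Hilbert space. We also do not know whether the factor $(d\tau)^2$ in Theorem~\ref{quant} can be replaced by $d\tau$.

\begin{thebibliography}{99}

\bibitem{BKL} P. Bizeul, B. Klartag and J. Lehec, Presenting a proof of the Kannan--Lov\'asz--Simonovits conjecture, arXiv:2610.05474 (2026).

\bibitem{BM} S. Bobkov and M. Madiman, The entropy per coordinate of a random vector is highly constrained under convexity conditions, {\em IEEE Trans. Inform. Theory} {\bf 57} (2011), 4940--4954.

\bibitem{Bo} V. I. Bogachev, {\em Gaussian Measures}, American Mathematical Society, 1998.

\bibitem{Bor} C. Borell, Convex measures on locally convex spaces, {\em Ark. Mat.} {\bf 12} (1974), 239--252.

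\bibitem{Br} S. Brazitikos, A quantitative reverse Harg\'e inequality and applications in convex geometry, arXiv:2612.43060 (2026).

\bibitem{CFP} T. A. Courtade, M. Fathi and A. Pananjady, Existence of Stein kernels under a spectral gap, and discrepancy bounds, {\em Ann. Inst. Henri Poincar\'e Probab. Stat.} {\bf 55} (2019), 777--790.

\bibitem{FS} C. Foia\c{s} and \c{S}. Str\u{a}til\u{a}, Ensembles de Kronecker dans la th\'eorie ergodique, {\em C. R. Acad. Sci. Paris S\'er. A} {\bf 267} (1968), 166--168.

\bibitem{Fu} D. Fufaev, Approximation of linear functionals on the space with convex measure, arXiv:1602.06738 (2016).

\bibitem{GM} C. C. Graham and O. C. McGehee, {\em Essays in Commutative Harmonic Analysis}, Springer, 1979.

\bibitem{He} H. Helson, {\em Harmonic Analysis}, Addison-Wesley, 1983.

\bibitem{Ho} K. Hoffman, {\em Banach Spaces of Analytic Functions}, Prentice-Hall, 1962.

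\bibitem{HT} P. Howlett and A. Torokhti, An optimal linear filter for estimation of random functions in Hilbert space, arXiv:2008.12485 (2020).

\bibitem{Ka} M. Kanter, Lower bounds for nonlinear prediction error in moving average processes, {\em Ann. Probab.} {\bf 7} (1979), 128--138.

\bibitem{KSS} I. Klebanov, B. Sprungk and T. J. Sullivan, The linear conditional expectation in Hilbert space, arXiv:2008.12070 (2020).

\bibitem{Ma} A. Mandelbaum, Linear estimators and measurable linear transformations on a Hilbert space, {\em Z. Wahrsch. Verw. Gebiete} {\bf 65} (1984), 385--397.

\bibitem{RG} S. Rangan and V. K. Goyal, Recursive consistent estimation with bounded noise, {\em IEEE Trans. Inform. Theory} {\bf 47} (2001), 457--464.

\bibitem{Ru} W. Rudin, {\em Fourier Analysis on Groups}, Interscience, 1962.

\bibitem{Sk} A. V. Skorokhod, Linear and almost linear functionals on a measurable Hilbert space, {\em Teor. Veroyatnost. i Primenen.} {\bf 23} (1978), 397--402.

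\bibitem{SZ} Song and Zhang, An $O(1)$ bound for the KLS constant, arXiv:2610.01447 (2026).

\end{thebibliography}

\end{document}
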